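\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{flushleft}
{\Large\bf Core numbers set the lifetimes of metastable states in finite spiking networks at high gain}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Transition rates between the metastable states of a spiking network are usually estimated through a mean-field limit. Here, we obtain their logarithmic asymptotics directly, for exponential Galves--L\"ocherbach networks of fixed size. The gain $a$ of the intensity $e^{a(x-\theta)}$ tends to infinity, and the background drive $b$ lies below $\theta$. The networks consist of one or several assemblies that inhibit one another but not themselves, each built on an arbitrary strongly connected excitatory graph. If the weighted core number $\kappa$ of an assembly exceeds $\theta$, its lifetime $T$ is asymptotically exponentially distributed and
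\[
\log \E T\sim \frac{m\,e^{a(\kappa-\theta)}}{a(\kappa-b)},
\]
where $m$ is an explicit integer, equal to one for generic weights. If $\kappa\le\theta$, then $\log\E T=O(a)$. The same law governs switching between assemblies when all core numbers exceed $\theta$. It also holds for every fixed number $R$ of replicas, with a core number that is nonincreasing in $R$. By contrast, when $R\to\infty$ first, the barrier per replica is $O(a)$ for every network, and it is bounded for strongly connected excitatory networks. At high gain, the replica-mean-field scaling therefore misses the lifetimes of networks with $\kappa>\theta$ by a full level of exponentiation.

\section*{Author summary}
A group of neurons can keep itself active and silence its competitors until noise ends its dominance. How long this takes depends on the wiring, and for a small network the answer normally has to be simulated. We give a formula in a model whose neurons respond steeply to their input. Whatever the order in which the neurons fire, those that fired first have been recharged by those that fired later. Activity stops only if this residual charge leaks away without causing a spike. The least possible residual charge is a classical graph invariant, the core number, and it sets the lifetime. Approximations made of many randomly connected copies of the network can spread the charge over the copies, and so they predict far shorter lifetimes.

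\section*{Introduction}
Neural circuits often dwell in one pattern of activity before jumping to another. In a network model, the dwell times are finite only because the network is finite and noisy. They are hard to compute because the dynamics is irreversible and its stationary law is unknown.

Yu and Taillefumier \cite{YT} approached this problem for exponential Galves--L\"ocherbach (EGL) networks. These combine finite synaptic jumps of either sign, a leak, an exponential firing intensity and a reset. They used the replica-mean-field (RMF) limit \cite{BT,Dav}, in which spikes are routed at random among $R\to\infty$ copies of the network. Numerically, this limit describes well the two pseudo-equilibria of a circuit of forty neurons. The transition rates were left open. The authors observed that dwell times grow exponentially with $R$, and they proposed to extrapolate the rates of the finite network from this scaling.

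Rigorous results on metastability in spiking networks mostly concern large systems with a uniform architecture \cite{An,AP,La,LM}. They give exponential laws for exit times and, in \cite{LM}, lower bounds that are exponential in the number of neurons. The closest work at fixed size is that of Galves and Laxa \cite{GL}, extended in \cite{PL}. They study an opinion model with exponential rates and resets, on the complete graph and without leak, as the gain diverges. They show that the state concentrates on ``ladder'' configurations, that the time to reverse a consensus is asymptotically exponential, and that its scale is at least exponential in the gain. Separately, $k$-cores are known to organize the active states of deterministic rate models \cite{SBL,BSL}. To our knowledge, the dependence of transition times on the graph and weights of a finite EGL network has not been determined.

We determine it in the high-gain limit for networks of competing assemblies, a class modeled on the circuit of \cite{YT}. Theorem~\ref{th:core} shows that the lifetime of an assembly is doubly exponential in the gain exactly when its core number exceeds the threshold. In that case it gives the logarithm of the lifetime with its exact constant, and an exponential limit law. It covers the original network and each of its finite-replica versions. Theorem~\ref{th:rmf} concerns $R\to\infty$. It confirms that lifetimes are exponential in $R$ for a class of excitatory networks. It also shows that the coefficient of $R$ grows at most linearly with the gain in every network. Together, the two theorems rule out the proposed extrapolation at high gain. They make no claim about the moderate gain simulated in \cite{YT}.

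We first define the networks and their core numbers, and then collect a few probabilistic tools. Next, we state the results and discuss their scope. The proofs of the two theorems are in S1 Appendix.

\section*{Modeling and theory}

\subsection*{EGL networks and their replicas}
There are $K$ neuron types and $R\ge1$ replicas. Neuron $(i,r)$ has a potential $x_{i,r}\in\mathbb R$. With the relaxation time as time unit, each potential obeys $\dot x=b-x$ between spikes, and each neuron fires with intensity
\begin{equation}\label{eq:rate}
\lambda(x)=e^{a(x-\theta)},\qquad 0\le b<\theta .
\end{equation}
When a neuron of type $j$ fires, its potential is reset to $0$. For each $i$ with $\mu_{ij}\ne0$, a replica $r\in\{1,\dots,R\}$ is then drawn uniformly and independently, and $\mu_{ij}$ is added to $x_{i,r}$. We assume $\mu_{ii}=0$. The original network is the case $R=1$.

This is the model of \cite{YT} with identical neurons and a constant background drive. Their intensity $he^{ax}$ and relaxation time $\tau$ correspond to $h\tau=e^{-a\theta}$, so $\theta$ is the potential at which firing is as fast as relaxation. Their bistable circuit has $\theta=20$ and $b=15$. The \emph{high-gain limit} is $a\to\infty$ with $\mu$, $b$ and $\theta$ fixed.

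We write $\Lambda$ for the total intensity, $\mu_*$ for the least nonzero $|\mu_{ij}|$, and
\[
W=\max_j\sum_i|\mu_{ij}|,\qquad L=\theta+2W,\qquad V(x)=\max_{i,r}\,\max(-x_{i,r},0).
\]
A type is said to fire when any of its replicas does.

\subsection*{Competing assemblies}
In a \emph{network of competing assemblies}, the types are partitioned into $M\ge1$ assemblies $G_g=E_g\sqcup I_g$ such that:
\begin{itemize}
\item If $j\in E_g$, then $\mu_{ij}\ge0$ for $i\in G_g$ and $\mu_{ij}=0$ for $i\notin G_g$. The positive weights make $E_g$ a nonempty strongly connected graph, and each type of $I_g$ receives a positive weight from $E_g$.
\item If $j\in I_g$, then $\mu_{ij}=0$ for $i\in G_g$ and $\mu_{ij}<0$ for $i\notin G_g$. If $M\ge2$, each $I_g$ is nonempty.
\end{itemize}
The weights are otherwise arbitrary. The case $M=1$ contains all strongly connected excitatory networks. The neurons outside an assembly are called its \emph{rivals}.

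\subsection*{Volleys and core numbers}
Fix an assembly $g$ and write $E=E_g$. A \emph{volley} consists of a total order $\prec$ on $E$ and a replica $\rho(i,j)$ for each pair $i\prec j$. It describes a sequence in which the types fire in increasing order and the input from $j$ to an earlier type $i$ goes to replica $\rho(i,j)$. The \emph{load} left on neuron $(i,r)$ is
\[
\ell_{i,r}=\sum_{j\succ i,\ \rho(i,j)=r}\mu_{ij}.
\]
For the complete graph with unit weights and $R=1$, the loads form a ladder in the sense of \cite{GL}.

The \emph{core number} $\kappa_R(g)$ is the minimum over volleys of the largest load. The \emph{multiplicity} $m_R(g)$ is the least number of neurons with load $\kappa_R(g)$, among the volleys that attain this minimum. A volley attaining both minima is \emph{optimal}. The next lemma is the usual peeling argument for cores \cite{MB,BZ}.

\begin{lemma}\label{lem:core}
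Let $w_R(i,S)$ be the least possible value of the largest group sum when the weights $(\mu_{ij})_{j\in S}$ are divided into $R$ groups. Then
\begin{equation}\label{eq:core}
\kappa_R=\max_{\emptyset\ne S\subset E}\ \min_{i\in S}\ w_R(i,S),
\qquad\text{and in particular}\qquad
\kappa_1=\max_{\emptyset\ne S\subset E}\ \min_{i\in S}\ \sum_{j\in S}\mu_{ij}.
\end{equation}
If $|E|\ge2$ and the positive weights within $E$ are linearly independent over $\mathbb Q$, then $m_R=1$. If all types of $E$ receive the same total weight from $E$, then $m_1=1$.
\end{lemma}

\begin{proof}
In any volley, the first type $i$ of $S$ has a replica with load at least $w_R(i,S)$. Conversely, start from $S=E$, place first a type that minimizes $w_R(i,S)$, divide its inputs optimally, delete it from $S$, and repeat. This proves \eqref{eq:core}. The loads of distinct neurons are sums over disjoint sets of weights, so under linear independence no two positive loads are equal. For the last claim, use strong connectivity to order $E$ so that every type but the first has a presynaptic type before it. Only the first type then carries the full weight.
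\end{proof}

If all positive weights within $E$ equal $\mu$, then $\kappa_R=\mu\lceil k/R\rceil$, where $k$ is the largest minimum in-degree of a subgraph.

\subsection*{Dominance and transition times}
The \emph{dominance set} $D_g$ consists of the states such that all potentials of $G_g$ are nonnegative, all rivals have potential at most $\theta$, and $x_{i,r}\ge(1-a^{-2})\ell_{i,r}$ on $E_g$ for some volley. The factor $1-a^{-2}$ allows for the leak during a fast volley.

We define transitions in terms of spikes alone.
\begin{itemize}
\item The \emph{lifetime} $T_g$ is the first $t\ge1$ such that $E_g$ emits no spike in $(t-1,t]$.
\item The \emph{switching time} $T_g^{\rm sw}$ is the first $t\ge1$ such that $(t-1,t]$ contains at least $\sqrt a$ spikes, all from a single assembly other than $g$.
\item The \emph{silencing time} $T$ is the first $t\ge1$ such that $(t-1,t]$ contains no spike at all.
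\end{itemize}
Clearly $T_g\le T_g^{\rm sw}$ and $T_g\le T$. For a strongly connected excitatory network, $T_g=T$.

\section*{Probabilistic methods}
The tools of this section apply to arbitrary weights. They are needed only for the proofs.

\subsection*{A budget for spikes}
A neuron is \emph{muted} when it is prevented from firing, while its potential evolves as usual.

\begin{lemma}\label{lem:budget}
The following holds under any routing and muting rule. Suppose that at most $n$ neurons emit the $N$ spikes of a time interval, and let $N^{>H}=N-N^{\le H}$ count those emitted from a potential above $H>b$. Then
\begin{equation}\label{eq:budget}
N^{>H}\le n+\frac{WN}{H-b},\qquad N\le 2n+2N^{\le L}.
\end{equation}
From any initial state, the number $N(t)$ of spikes in $[0,t]$ satisfies
\begin{equation}\label{eq:count}
\E N(t)\le 2KR\,\big(1+t\lambda(L)\big).
\end{equation}
If $e^a>8KR$, then with probability at least $1/2$ there is a time in $[0,1]$ at which all unmuted neurons have potential at most $L+1$.
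\end{lemma}

\begin{proof}
Discard the first spike of each neuron in the interval. Any other spike from above $H$ requires inputs of total weight more than $H-b$ since the previous spike of that neuron. The total weight delivered is at most $WN$. This gives the first inequality, and $H=L$ gives the second. Spikes from potentials at most $L$ occur at total rate at most $KR\lambda(L)$, which gives nonexplosion and \eqref{eq:count}. Finally, the integral of the unmuted intensity over $[0,1]$ has mean $\E N(1)\le4KR\lambda(L)$. With probability at least $1/2$, this intensity is at some time at most $8KR\lambda(L)<\lambda(L+1)$.
\end{proof}

\subsection*{Controlled dynamics}
Let $\tilde\Prob$ be the law of a process in which a predictable set of neurons is muted, and inputs to type $i$ are routed uniformly within a nonempty predictable set $P_i$ of replicas. The likelihood formula for marked point processes gives
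\begin{equation}\label{eq:lr}
\Prob(\mathcal A)\ \ge\ \tilde\E\Big[\mathbf 1_{\mathcal A}\,\exp\Big(-\int_0^\zeta\Lambda_{\rm muted}\,dt\Big)\prod_{\text{inputs up to }\zeta}\frac{|P_i|}{R}\Big]
\end{equation}
for every event $\mathcal A$ determined at a bounded stopping time $\zeta$. Here $\Lambda_{\rm muted}$ is the sum of $\lambda(x)$ over the muted neurons.

We also prescribe short sequences of spikes. A \emph{script} is an ordered list of spikes together with their routings.

\begin{lemma}\label{lem:script}
Fix $R$ and $n$, and let $\delta_0=1/\big(KR\lambda(L+1+nW)\big)$. Start from potentials at most $L+1$. Consider a script of at most $n$ spikes in which, whatever the timing, each neuron fires from a potential at least $-1$. After adding independent randomness, there is an event of probability $e^{-O(a)}$ on which exactly this script is executed in $[0,\delta_0]$, and conditionally on which the spike times are uniform on the ordered simplex.
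\end{lemma}

\begin{proof}
During the script, $\Lambda\le1/\delta_0$. Each listed spike, with its routing, has intensity at least $\lambda(-1)R^{-K}$. So the spike times have density at least $e^{-1}(\lambda(-1)R^{-K})^n$ on the simplex, whose volume is $e^{-O(a)}$. Thin the event so that the density equals this constant.
\end{proof}

\section*{Results}

\subsection*{Transition times in finite networks}

\begin{theorem}\label{th:core}
Fix a network of competing assemblies, a number of replicas $R\ge1$ and an assembly $g$. Write $\kappa=\kappa_R(g)$ and $m=m_R(g)$. Let $a\to\infty$, with initial states $x=x(a)\in D_g$ such that $V(x)\le e^{O(a)}$.
\begin{enumerate}
\item[(a)] If $\kappa>\theta$, then
\begin{equation}\label{eq:main}
\log\E T_g\sim mB,\qquad B=\frac{e^{a(\kappa-\theta)}}{a(\kappa-b)} .
\end{equation}
There is a deterministic $t_a$, independent of the initial state, such that $\log t_a\sim mB$ and $T_g/t_a$ converges in law to an exponential variable of mean one.
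\item[(b)] If $M\ge2$ and every assembly has core number above $\theta$, then the conclusions of (a) also hold for $T_g^{\rm sw}$, with its own scale $t_a$.
\item[(c)] If $\kappa\le\theta$, then $\log\E T_g=O(a)$.
\end{enumerate}
\end{theorem}

The formula has a simple reading. Any bounded sequence of spikes has probability $e^{-O(a)}$, which is negligible on the scale of \eqref{eq:main}. The assembly can therefore perform an optimal volley at no cost. It is then left with $m$ neurons at potential $\kappa$, and each of them must relax without firing. The cost for one neuron is the integral of $\lambda(b+(\kappa-b)e^{-t})$ over the wait, which is asymptotic to $B$. The main work is to show that no mixture of spiking and waiting is cheaper, and that the rivals cannot intervene sooner.

The strength of the cross-inhibition does not appear in \eqref{eq:main}, and neither does the wiring of the rivals. When all core numbers exceed $\theta$, assemblies are ranked by core number first and by multiplicity second.

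\subsection*{Transition times in the RMF limit}
For nonnegative weights, consider the following condition, which resembles the Poisson equation for cores of random graphs \cite{PSW}. There are a nonempty set $S$ of types and numbers $c_j\in(0,1)$ such that, for independent Poisson variables $\Pi_j$ with means $c_j$,
\begin{equation}\label{eq:poisson}
\Prob\Big(\sum_{j\in S}\mu_{ij}\Pi_j>\theta\Big)>c_i\qquad\text{for all }i\in S .
\end{equation}

\begin{theorem}\label{th:rmf}
Fix arbitrary weights $\mu$. There are positive constants $c$, $C$ and $a_0$, depending only on $\mu$, $b$ and $\theta$, such that the following holds for each $a\ge a_0$ and all $R\ge R_0(a)$.
\begin{enumerate}
\item[(a)] From every initial state, $\log\E T\le CaR$.
\item[(b)] If the network is excitatory and strongly connected, then $\log\E T\le CR$ from every nonnegative initial state.
\item[(c)] Suppose that the network is excitatory and satisfies \eqref{eq:poisson}, and that all initial potentials are at least $\theta+1$. With probability tending to one as $R\to\infty$, each type of $S$ fires at least $cR$ times in every unit interval up to time $e^{cR}$. In particular, $\E T\ge e^{cR}/2$.
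\end{enumerate}
\end{theorem}

\subsection*{Failure of the replica extrapolation}
Call $\limsup_{R\to\infty}R^{-1}\log\E T_g$ the RMF barrier. Extrapolation to $R=1$ would identify it with the logarithm of the true lifetime. For any assembly with $\kappa_1>\theta$, the first quantity is $O(a)$, while the second is of order $e^{a(\kappa_1-\theta)}/a$.

As an example, take ten excitatory neurons connected all-to-all with unit weights. Let $b=0$ and $\theta=7/2$, and start all potentials at $9$. Then $\kappa_R=\lceil9/R\rceil$ and $m_1=m_2=1$. Condition \eqref{eq:poisson} holds with $c_j=1/2$, because a Poisson variable of mean $9/2$ is at least $4$ with probability above $0.65$. The two theorems give:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
number of replicas & $\log\E T$ at high gain\\ \hline
$R=1$ & $\sim e^{11a/2}/(9a)$\\
$R=2$ & $\sim e^{3a/2}/(5a)$\\
fixed $R\ge3$ & $O(a)$\\
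$R\ge R_0(a)$ & between $cR$ and $CR$, with $c,C$ independent of $a$
\end{tabular}
\end{center}
The lifetime is not monotone in $R$. It collapses with the first few replicas, and its exponential growth sets in only later.

\section*{Discussion}

\subsection*{Routing as a source of noise}
Random routing is introduced to remove correlations, but it also adds a way of escaping that the original network lacks. With a few replicas, the residual load of a volley can be divided among the copies. With many replicas, the activity can be steered into a shrinking set of copies. The proof of Theorem~\ref{th:rmf}(b) shows that the cost of this steering does not depend on the gain. Such routings are rare, so they do not affect the stationary RMF rates. They do control the transitions, which are themselves rare events.

\subsection*{Biophysical relevance and limitations}
The states described by Theorem~\ref{th:core} have firing rates far above the relaxation rate. They resemble the runaway states of fitted point-process models \cite{GDT}, and an absolute refractory period would change the asymptotics. For the circuit of \cite{YT}, $\kappa_1=9\mu_e$, so the doubly exponential regime requires $\mu_e>20/9$. The transition times simulated there have $\mu_e\le1.6$, and our results do not contradict the fit reported for them.

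We determine $\log\E T_g$ up to a factor $1+o(1)$, and not $\E T_g$ itself. Below threshold we give only an upper bound. Inhibition within an assembly is not covered by Theorem~\ref{th:core}. The exact value of the RMF barrier also remains open.

\section*{Supporting information}

\subsection*{S1 Appendix. Proofs}
Parts A to C prove Theorem~\ref{th:core}. In these parts $a$ is large, and constants may depend on $\mu$, $b$, $\theta$ and $R$. Parts D and E prove Theorem~\ref{th:rmf}, with constants that depend on neither $a$ nor $R$.

\subsubsection*{A. Persistence of dominance}
Set $s=(\log\log a)/a$.

\begin{proposition}\label{prop:lower}
Let $\kappa>\theta$ and $0<\varepsilon<1$. Uniformly over initial states in $D_g$, the following holds with probability $1-o(1)$ up to time $t_\varepsilon=e^{(1-\varepsilon)mB}$: no rival fires, and each type of $E_g$ fires in every interval of length $s$.
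\end{proposition}

This gives the lower bounds on $\E T_g$ and $\E T_g^{\rm sw}$ in Theorem~\ref{th:core}.

\begin{proof}
Let $\Prob^0$ be the law with all rivals muted. Under $\Prob^0$, the assembly evolves autonomously and its potentials stay nonnegative. For $i\in E=E_g$, let $A_i(t)$ be the time since type $i$ last fired, or $t$ if it has not fired. Put $A=\max_{i\in E}A_i$. This process starts at $0$, grows at unit speed and jumps only downward. Let $\sigma$ be the first time it reaches $s$.

\emph{Step 1: a lower bound on the intensity.} Define
\[
\varphi(u)=\lambda(\kappa)\exp\big(-\kappa/a-a(\kappa-b)u\big).
\]
We claim that
\begin{equation}\label{eq:floor}
A(t)\le u\le s\quad\Longrightarrow\quad\text{the total intensity of $E$ at time $t$ is at least }m\varphi(u).
\end{equation}
Order the types by their last spikes, placing first those that have not fired, in the order of the initial volley. For $i\prec j$ with $\mu_{ij}>0$, let $\rho(i,j)$ be the replica of $i$ reached by the last spike of $j$. If $j$ has not fired, neither has $i$, and we keep the initial $\rho(i,j)$. This defines a volley, and
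\[
x_{i,r}(t)\ge b(1-e^{-A_i})+(1-a^{-2})\,\ell_{i,r}\,e^{-A_i}.
\]
Loads take finitely many values. So if some load exceeds $\kappa$, that neuron has potential at least $\kappa+\eta$ for a constant $\eta>0$, and \eqref{eq:floor} holds. Otherwise at least $m$ neurons have load $\kappa$. Each has potential at least $(1-a^{-2})\kappa-(\kappa-b)u$, hence intensity at least $\varphi(u)$.

\emph{Step 2: spikes propagate through the assembly.} Divide time into slots of length $\delta=1/\lambda(\kappa)$. A slot is \emph{active} if $E$ fires in it. It is \emph{faulty} if some neuron of $G_g$ starts it with potential at least $2\kappa+1$ and does not fire in it. Such a neuron stays above $2\kappa$ during the slot. A given slot is thus faulty with probability at most
\begin{equation}\label{eq:fault}
KR\,e^{-\delta\lambda(2\kappa)}=KR\exp(-e^{a\kappa}),
\end{equation}
and $e^{a\kappa}/B\to\infty$. Let $q=\lceil eR(2\kappa+1)/\mu_*\rceil$ and $J=K(q+1)^K$. We claim:
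\begin{quote}
$(\ast)$ If a run of consecutive nonfaulty slots has total length at most $1$ and contains $n$ active slots, then every type of $G_g$ fires in at least $\lfloor n/J\rfloor$ of its slots.
\end{quote}
Indeed, let $\mu_{ij}>0$ with $j\in E$, and take $q+1$ successive slots of the run in which $j$ fires. Suppose that $i$ does not fire from the start of the first to the end of the $q$th. Then some replica of $i$ has received at least $q/R$ inputs and has potential at least $q\mu_*/(eR)\ge2\kappa+1$. It fires in the next slot. In all cases, $i$ fires within the span of the $q+1$ slots. So if $j$ fires in $n_j$ slots, then $i$ fires in at least $\lfloor n_j/(q+1)\rfloor$ slots. Some type of $E$ fires in at least $n/K$ slots, and every type of $G_g$ is reached from it along at most $K$ edges. This proves $(\ast)$.

\emph{Step 3: the cost of reaching age $s$.} Let $s_0=a^{-2}$. Suppose that $\sigma\le t$ and that no faulty slot ends by time $\sigma$. Let $t_0=\sup\{u\le\sigma:A(u)\le s_0\}$. Then $A(t_0)\le s_0$, $A>s_0$ on $(t_0,\sigma]$, and $\sigma-t_0\ge s-s_0$. At the first slot boundary after $t_0$ we have $A\le2s_0$, and the next $n=\lfloor(s-2s_0)/\delta\rfloor$ slots end by time $\sigma$.

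Group these $n$ slots into blocks of $\lfloor s_0/\delta\rfloor$ slots, the last block possibly shorter. At the end of each block $A>s_0$, so some type has not fired in the block. By $(\ast)$, each block has fewer than $J$ active slots. There are at most $a^2$ blocks, so at most $Ja^2$ of the $n$ slots are active.

Now fix a slot boundary, and condition on a past for which $A\le2s_0$ there. In the $k$th following slot, $A\le2s_0+k\delta\le s$. By \eqref{eq:floor}, this slot is inactive with conditional probability at most $\exp(-m\delta\varphi(2s_0+k\delta))$. There are at most $(n+1)^{Ja^2}=e^{O(a^3)}$ choices for the set of active slots, and $\delta\varphi\le1$. The probability that at most $Ja^2$ slots are active is therefore at most
\[
\exp\Big(O(a^3)-m\sum_{k=1}^n\delta\varphi(2s_0+k\delta)\Big)
\le\exp\Big(O(a^3)-m\int_{3s_0}^{s}\varphi(u)\,du\Big)=e^{-(m-o(1))B}.
\]
The last step uses $as_0\to0$ and $as\to\infty$. Let $\sigma'$ be the minimum of $\sigma$ and the end of the first faulty slot. Summing over slot boundaries and using \eqref{eq:fault}, we obtain
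\begin{equation}\label{eq:sigma}
\Prob^0(\sigma'\le t_\varepsilon)\le(1+t_\varepsilon/\delta)\,e^{-(m-o(1))B}\longrightarrow0 .
\end{equation}

\emph{Step 4: the rivals.} Assume $M\ge2$ and fix a rival neuron $y$. Let $N_y$ count the inputs that it receives in the window $(\max(t-1,0),t]$, and let $n_t$ count the active slots contained in this window. Under $\Prob^0$ all these inputs are inhibitory, so $x_y(t)\le\theta-\mu_*N_y/e$ and $\lambda(x_y(t))\le e^{-N_y}$.

On $\{\sigma'>t\}$, a given type of $I_g$ fires at least $\lfloor n_t/J\rfloor$ times in the window, by $(\ast)$. Each of these spikes reaches $y$ with probability $1/R$, independently of the others and of the evolution of $G_g$. With $z=(1-1/(2R))^{1/J}$, it follows that
\[
\E^0\big[\lambda(x_y(t));\,\sigma'>t\big]\le2\,\E^0\big[z^{n_t};\,\sigma>t\big].
\]
By \eqref{eq:floor}, the conditional probability that a slot is inactive and ends before $\sigma$ is at most $e^{-\delta\varphi(s)}$. Conditioning slot by slot, each slot contributes a factor at most
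\[
z+(1-z)e^{-\delta\varphi(s)}\le e^{-(1-z)\delta\varphi(s)/2}.
\]
The window contains at least $\min(t,1)/\delta-2$ slots. Hence
\[
\E^0\big[\lambda(x_y(t));\,\sigma'>t\big]\le Ce^{-c\varphi(s)\min(t,1)} .
\]
The true process agrees with the muted one until the first rival spike. The probability of such a spike before $\min(\sigma',t_\varepsilon)$ is at most the integral of this bound over $[0,t_\varepsilon]$, summed over $y$. This is $O\big(1/\varphi(s)+t_\varepsilon e^{-c\varphi(s)}\big)$. It tends to zero, because $\varphi(s)\sim\lambda(\kappa)(\log a)^{-(\kappa-b)}$ and so $\varphi(s)/B\to\infty$. Together with \eqref{eq:sigma}, this proves the proposition.
\end{proof}

\subsubsection*{B. Upper bounds on the mean times}
Set $v=e^{(2W+1)a}$ and $d=1+\log v$. By \eqref{eq:count}, the expected number of spikes in a time $O(a)$ is $o(v)$. Also, with $X_t$ the state at time $t$,
\begin{equation}\label{eq:V}
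V(X_t)\le e^{-t}V(X_0)+W\sum_{\text{spike times }t'\le t}e^{-(t-t')}.
\end{equation}

For each assembly $k$, fix an optimal volley and define its \emph{volley script} as follows.
\begin{enumerate}
\item Each neuron of $G_k$ in replicas $2,\dots,R$ fires once, with all inputs routed to replica $1$.
\item The neurons $(j,1)$, $j\in E_k$, fire in the order $\prec$. The input to a type $i\prec j$ goes to $\rho(i,j)$, and all other inputs go to replica $1$.
\item The neurons $(j,1)$, $j\in I_k$, fire, with all inputs routed to replica $1$.
\end{enumerate}
Every neuron of $G_k$ is reset, and the inputs that it receives afterwards make up its load. So if the script is executed in a time $\delta_0$, then
\begin{equation}\label{eq:after}
e^{-\delta_0}\ell_{i,r}\le x_{i,r}\le\ell_{i,r}+b\delta_0\qquad\text{on }G_k,
\end{equation}
where the loads on $I_k$ are zero. These potentials depend only on the spike times of the script.

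A \emph{restart of $k$} is an execution of this script with uniform spike times, as in Lemma~\ref{lem:script}, at the end of which the rivals of $k$ lie in $[-v,\theta]$ and have been silent for a unit of time. A restart ends in $D_k$. It leaves the potentials of $G_k$ with a fixed law, independent of the past before the script.

\begin{lemma}\label{lem:restart}
From any state with $V\le v$, some assembly restarts within time $2d+3$ with probability at least $e^{-O(a)}$.
\end{lemma}

\begin{proof}
We use four stages, each with conditional probability at least $e^{-O(a)}$. If $M=1$, we begin at the third.

First, let the process run for a time $d$, and then until all potentials are at most $L+1$. By Lemma~\ref{lem:budget}, with probability at least $1/4$ this takes at most $d+1$ in total and involves at most $v/(4W)$ spikes. Then $V\le1+v/4$ by \eqref{eq:V}. Moreover, some inhibitory neuron $y$ has potential at least $-1$. Indeed, we may take the last inhibitory neuron to have fired, or any of them if none has fired. Let $k$ be the assembly of $y$.

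Second, apply Lemma~\ref{lem:script} to make $y$ fire $R\lceil(L+1)/\mu_*\rceil$ times, with its inputs spread evenly over the replicas. All rivals of $k$ are now below $\theta$, and $V\le v$.

Third, mute the rivals of $k$ and repeat the first stage. The rivals stay below $\theta$, so by \eqref{eq:lr} the muting costs a factor no smaller than $e^{-KR(d+1)}$. At the end, $V\le1+v/4$. The neurons of $G_k$ have received no inhibition for a time $d$, so they lie in $[-1,L+1]$.

Fourth, apply Lemma~\ref{lem:script} to the volley script of $k$.
\end{proof}

Let $U$ stand for $T_g$ in cases (a) and (c), and for $T_g^{\rm sw}$ in case (b). A \emph{transition window} is a unit interval whose spikes satisfy the condition that defines $U$.

Suppose that the restarted assembly is $k\ne g$. Then $g$ has been silent for a unit of time, which is a transition window for $T_g$. In case (b), apply Proposition~\ref{prop:lower} to $k$. Since $\lfloor1/s\rfloor\ge\sqrt a$, the next unit of time is a transition window for $T_g^{\rm sw}$ with probability $1-o(1)$.

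Suppose instead that $g$ restarts. We then require that no neuron fires for a time $d$. Let $\kappa>\theta$. By \eqref{eq:after} and Laplace's method, each of the $m$ neurons with load $\kappa$ has integrated intensity at most
\[
\int_0^d\lambda\big(b+(\kappa+b\delta_0-b)e^{-t}\big)\,dt=(1+o(1))B .
\]
Every other neuron stays below $\kappa-\eta$ for a constant $\eta>0$ and contributes $o(B)$. So the wait has probability at least $e^{-(m+o(1))B}$. If $\kappa\le\theta$, all intensities are at most $2$ and the wait has probability at least $e^{-O(a)}$. The wait contains a transition window for $T_g$, and it leaves all potentials in $[-1,\theta]$. In case (b), we next execute the volley script of some $k\ne g$, with probability $e^{-O(a)}$. This ends in $D_k$, and Proposition~\ref{prop:lower} again provides a transition window for $T_g^{\rm sw}$.

Divide time into \emph{trials} of length $3d+5$. A trial that starts with $V\le v$ contains a transition window with conditional probability at least $p$. Here $p=e^{-(m+o(1))B}$ in cases (a) and (b), and $p=e^{-O(a)}$ in case (c). Let $V_n$ be the value of $V$ after $n$ trials. By \eqref{eq:V},
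\[
\E[V_{n+1}\mid\text{past}]\le\frac{V_n}2+\frac v4\le V_n-\frac v4+\frac v2\,\mathbf 1_{\{V_n\le v\}} .
\]
Let $n_*$ be the number of trials up to the first success. On average, at most $1/p$ of them start with $V\le v$. Summing the inequality up to $\min(n_*,n)$ and letting $n\to\infty$ gives
\begin{equation}\label{eq:foster}
\E n_*\le\frac{4V(x)}v+\frac2p .
\end{equation}
Since $U\le(3d+5)n_*$, this proves (c) and the upper bounds on the means in (a) and (b).

\subsubsection*{C. The exponential law}
We prove that the survival function of $U$ asymptotically factorizes, following the pathwise approach of \cite{CGOV}. Let $\bar t=e^{a^2}$, so that $e^{O(a)}\ll\bar t\ll t_\varepsilon$. Let $\mathbb Q$ be the law of the process started with $G_g$ in its restart law and all rivals at $0$. This is a mixture of initial states allowed in the theorem, so all estimates below apply to $\mathbb Q$ too. The errors $o(1)$ are uniform in the time variables.

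\emph{(i) Restarts are frequent.} Start trials at a deterministic time $t$, and let $\xi_t$ be the end of the first restart of $g$ that they produce. A trial with $V\le v$ yields a restart of $g$ or a transition window with probability at least $e^{-O(a)}$. By \eqref{eq:count} and \eqref{eq:V}, $\E V(X_t)\le e^{O(a)}$ for all $t$. The argument for \eqref{eq:foster} and Markov's inequality give
\[
\Prob(U>t+\bar t,\ \xi_t>t+\bar t)=o(1).
\]

\emph{(ii) A transition rarely falls in a given short interval.} By Proposition~\ref{prop:lower}, with probability $1-o(1)$ no transition window ends within $2\bar t$ after a restart of $g$. This includes the windows that straddle the restart, since they contain either its script or an interval of length $s$ after it. Hence
\[
\Prob(t<U\le t+\bar t)=o(1).
\]
For $t\ge\bar t$, this follows by applying (i) at time $t-\bar t$. For $t<\bar t$, it follows from Proposition~\ref{prop:lower} directly.

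\emph{(iii) A restart erases the past.} Condition on a restart of $g$ and on the past before its script. We claim that the law of the subsequent spike train is within $o(1)$ of its law under $\mathbb Q$, in total variation. Give the two processes the same potentials on $G_g$, and couple their spikes and routings at the maximal rate. By Proposition~\ref{prop:lower}, with probability $1-o(1)$ no rival fires in either process before time $a^2$, and the spikes then agree until that time. As long as the spikes agree, the potentials differ by at most $2ve^{-t}$. For $t\ge a^2$, the intensities thus differ by a relative amount at most $4ave^{-t}$. By \eqref{eq:count}, a later disagreement has probability at most
\[
4av\int_{a^2}^\infty e^{-t}\,\E\Lambda(t)\,dt\le e^{O(a)-a^2}.
\]

Now let $F(t)=\Prob(U>t)$ and $f(t)=\mathbb Q(U>t)$. By (i) and (ii), the event $\mathcal A=\{U>t,\ \xi_t\le t+\bar t\}$ has probability $F(t)-o(1)$. On $\mathcal A$, up to an event of probability $o(1)$, the time $U-\xi_t$ is the value of $U$ computed from the spikes after $\xi_t$. This follows from (ii). By (iii), and then by (ii) for $\mathbb Q$,
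\[
F(t+t')=\E\big[\mathbf 1_{\mathcal A}\,f(t+t'-\xi_t)\big]+o(1)=F(t)f(t')+o(1).
\]
Taking $t=0$ gives $F=f+o(1)$, so $f(t+t')=f(t)f(t')+o(1)$.

The function $f$ decreases from $1$ to $0$, and its jumps are $o(1)$ by (ii). Choose $t_a$ with $f(t_a)\to e^{-1}$. Then $f(ut_a)\to e^{-u}$ for rational $u>0$, and for all $u>0$ by monotonicity. So $U/t_a$ converges to the exponential law. Proposition~\ref{prop:lower} and the bound on $\E U$ give $\log t_a\sim mB$. This completes the proof of Theorem~\ref{th:core}. \qed

\subsubsection*{D. Upper bounds for many replicas}
Assume $R\ge\lambda(L)$. In the absence of spikes, $\lambda(x(t))\le\lambda(x(0))+1$ for every neuron. From a state with $\Lambda\le CR$, the next unit of time is therefore silent with probability at least $e^{-(C+K)R}$. It suffices to reach such a state within a bounded time, with probability at least $e^{-CaR}$ in (a) and $e^{-CR}$ in (b), uniformly over the initial states allowed. Repeated attempts then bound $\E T$.

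\emph{Proof of Theorem~\ref{th:rmf}(a).} Call the first $n=\lceil R/\lambda(L)\rceil$ replicas \emph{sinks}. Under $\tilde\Prob$, route all inputs to the sinks. Mute the sink neurons while $x\le L$, and the other neurons while $x\le\theta$.

A neuron outside the sinks receives no input, so it fires at most once. Hence $N^{\le L}\le KR$, and by \eqref{eq:budget} there are at most $4KR$ spikes in all. Also $\Lambda_{\rm muted}\le KR+Kn\lambda(L)\le3KR$. Up to time $1$, the weight in \eqref{eq:lr} is thus at least
\[
e^{-3KR}\lambda(L)^{-4K^2R}\ge e^{-CaR}.
\]
The integral of the unmuted intensity over $[0,1]$ has $\tilde\Prob$-mean at most $4KR$. So with $\tilde\Prob$-probability at least $1/2$, we have $\Lambda\le11KR$ at some time in $[0,1]$. \qed

\emph{Proof of Theorem~\ref{th:rmf}(b).} Under $\tilde\Prob$, each type $i$ has a pool $P_i$ of replicas, which initially contains all of them. Inputs are routed within the pools, and neurons outside the pools are muted.

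Let $n_k=\lceil R/2^k\rceil$. Epoch $k$ begins with all pools of size $n_k$. During it, a neuron that fires is removed from its pool, unless that pool already has size $n_{k+1}$. The epoch ends when all pools have size $n_{k+1}$, except that the first epoch with $n_k=1$ never ends. Removed neurons stay at or below $b$, so $\Lambda_{\rm muted}\le KR$. We stop at the first time $\zeta$ when the total intensity of the pools is at most $\Gamma R$, where $\Gamma\ge4K$ is a constant chosen below.

Let $Z_k$ be the number of spikes in epoch $k$ up to time $\zeta$. We claim that
\begin{equation}\label{eq:epoch}
\tilde\E Z_k\le Cn_k .
\end{equation}
Let $n=n_k\ge2$ and fix a type $i_0$. Observe the epoch until $\zeta$, until $P_{i_0}$ reaches size $n_{k+1}$, or until a deterministic time, whichever comes first. The deterministic time makes all means finite, and it is sent to infinity at the end. Let $\Delta$ be the duration of the observation, $N_i$ the number of spikes of type $i$ in it, and $z=\sum_i\tilde\E N_i$. Then $N_{i_0}\le n$. The pools fire at rate above $\Gamma R$ before $\zeta$, so
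\[
n\,\tilde\E\Delta\le R\,\tilde\E\Delta\le z/\Gamma .
\]

Let $\mu_{ij}>0$ and $H>b$. Consider the inputs sent to type $i$ by the spikes of type $j$ emitted from potentials at most $H$. These spikes occur at rate at most $n\lambda(H)$, and $|P_i|\ge n/2$. A pool neuron above $H$ thus receives such inputs at rate at most $2\lambda(H)$, which is at most twice its own intensity. The expected number that land above $H$ is therefore at most $2\tilde\E N_i$.

Each of the other inputs raises $Y=\sum_{r\in P_i}\min(x_{i,r},H')$ by $\mu_{ij}$, where $H'=H+\mu_{ij}$. We have $0\le Y\le nH'$. Moreover, $Y$ loses at most $H'$ per spike of type $i$, and at most $nH'$ per unit time through the leak. With $D=1+H/\mu_*$, we conclude that
\begin{equation}\label{eq:transfer}
\tilde\E N_j^{\le H}\le2\tilde\E N_i+D\big(n+\tilde\E N_i+z/\Gamma\big).
\end{equation}

Suppose that $\tilde\E N_j\ge\gamma z-Cn$ for some $\gamma>0$, and take $H=b+2W/\gamma$. By \eqref{eq:budget}, $\tilde\E N_j^{\le H}\ge\gamma z/2-(C+K)n$. If $\Gamma\ge4D/\gamma$, then \eqref{eq:transfer} yields
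\[
\tilde\E N_i\ge\gamma'z-C'n,\qquad\gamma'=\frac{\gamma}{4(2+D)} .
\]
The new constants do not depend on $\Gamma$. Some type satisfies the hypothesis with $\gamma=1/K$, and $i_0$ is reached from it along at most $K$ edges. Fix $\Gamma$ large enough for $K$ such steps. Since $\tilde\E N_{i_0}\le n$, we get $z\le Cn$. The epoch ends when its last pool reaches size $n_{k+1}$, so summing over $i_0$ gives \eqref{eq:epoch}.

For $n_k=1$, observe the epoch until $\zeta$ or a deterministic time. By \eqref{eq:budget},
\[
z\le2K+2K\lambda(L)\,\tilde\E\Delta\le2K+2Kz/\Gamma\le 2K+z/2,
\]
so \eqref{eq:epoch} holds in this case too.

In all epochs $R2^{-k}\le n_k\le3R2^{-k}$. Hence $\tilde\E\zeta\le\sum_k\tilde\E Z_k/(\Gamma R)\le C$. Minus the logarithm of the weight in \eqref{eq:lr} is at most
\[
KR\zeta+K\sum_kZ_k\log(2R/n_k),
\]
whose mean is at most $CR+CR\sum_k(k+1)2^{-k}=O(R)$. By Markov's inequality, with $\tilde\Prob$-probability at least $1/2$ we have both $\zeta\le C'$ and a weight at least $e^{-C'R}$. At time $\zeta$, $\Lambda\le(\Gamma+K)R$. Applying \eqref{eq:lr} at $\min(\zeta,C')$ finishes the proof. \qed

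\subsubsection*{E. Lower bound for many replicas}
\emph{Proof of Theorem~\ref{th:rmf}(c).} By \eqref{eq:poisson}, we can choose $\eta,w\in(0,1)$ so that $\theta'=e^w(\theta+\eta)$ satisfies $\theta'\le\theta+1$ and
\[
\Prob\Big(\sum_{j\in S}\mu_{ij}\Pi_j\ge\theta'\Big)\ge c_i+3\eta\qquad(i\in S).
\]
Let $n_j=\lceil c_jR\rceil$. Draw in advance the routing of the $k$th spike of type $j$, for all $j$ and $k$. A \emph{batch} consists of $n_j$ consecutive spikes of each type $j\in S$. It is \emph{good} if, for each $i\in S$, it delivers total weight at least $\theta'$ to at least $(c_i+2\eta)R$ replicas of $i$.

For fixed spike indices, the mean number of such replicas is at least $(c_i+3\eta-o(1))R$ as $R\to\infty$, by the Poisson limit of the binomial law. Changing one routing variable changes this number by at most one. By the bounded-differences inequality \cite{McD}, a given batch fails to be good with probability at most $e^{-\gamma R}$, where $\gamma>0$ does not depend on $a$. With probability tending to one, all batches whose first indices are at most $e^{\gamma R/(2K)}$ are therefore good. By \eqref{eq:count}, with probability tending to one, no larger index is used before time $e^{\gamma R/(4K)}$.

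Let $A_j(t)$ now be the time since the $n_j$th most recent spike of type $j$, or $t$ if there have been fewer than $n_j$ spikes. Let $A=\max_{j\in S}A_j$. Call the type attaining this maximum \emph{lagging}, with ties broken by index. We claim that if $A\le w$ and all completed batches are good, then the lagging type $i$ has at least $\eta R$ neurons at or above $\theta+\eta$.

If $i$ has fired fewer than $n_i$ times, then $t\le w$. At least $(1-c_i)R\ge\eta R$ of its neurons have never fired, and their potentials are at least $(\theta+1)e^{-w}\ge\theta+\eta$. Otherwise, the most recent spikes of the types of $S$ form a good batch, whose inputs to type $i$ arrive in $(t-A,t]$. In that interval, type $i$ fires only $n_i-1\le c_iR$ times. So at least $2\eta R$ of its neurons have received weight at least $\theta'$ without firing, and their potentials are at least $\theta'e^{-w}=\theta+\eta$. This proves the claim. Under its conditions, and for $a\ge a_0$, the lagging type fires at rate at least $\eta Re^{a\eta}\ge8KR/w$.

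Next, suppose that some type $j\in S$ fires fewer than $n_j$ times in an interval. Then at each moment of the interval, the lagging type $i$ has fired fewer than $n_i$ times since its start. Every spike of a lagging type is thus among the first $n_i$ of its type, and there are fewer than $\sum_in_i\le KR$ such spikes.

Divide time into intervals of length $w/2$. If $A\le w/2$ at the start of one of them, then $A\le w$ throughout it. The conditional probability that all batches remain good, but that lagging types fire fewer than $KR$ times in the interval, is at most
\[
\Prob\big(\mathrm{Poisson}(4KR)<KR\big)\le e^{-KR}.
\]
If they fire at least $KR$ times, then each $j\in S$ fires at least $n_j$ times in the interval, and $A\le w/2$ at its end. Since $A(0)=0$, a union bound over the intervals up to time $e^{cR}$ proves the statement, for any $c<\min\big(\gamma/(4K),\min_jc_j\big)$. \qed

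\end{document}
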